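\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eop}{\hfill$\blacksquare$}
\begin{document}

\title{One $H_\infty$ Filter Is Optimal for All Membership Functions of a T-S Fuzzy System with Measured Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy $H_\infty$ filter designs use prior information on the membership functions to lower the attenuation level. This paper shows that such information is unnecessary when the membership grades and the time-varying delay are measured on line. One causal filter, with unbounded memory, attains for every membership trajectory, delay and horizon the smallest level that any filter could attain with both trajectories known in advance. If the premise variables are measured outputs, it is exactly optimal for the nonlinear plant. For delay-free plants of order $n$ with nonsingular measurement noise and uncertain initial state, a bank of $N+1$ Riccati filters is within a factor $1+O(\log N/N)$ of the optimum, down to any prescribed positive floor. For the same plants the Kalman--Bucy filter alone is within the factor $2n$, which is sharp. If the delay is not measured, advance knowledge of the membership trajectory can be worth an unbounded factor, even for a stable plant with two states.
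\end{abstract}

\section{Introduction}
An $H_\infty$ filter bounds the energy of the estimation error by $\gamma^2$ times the energy of the noise, and needs no noise statistics. For nonlinear systems with delay it is commonly designed on a Takagi--Sugeno (T-S) model. Following parallel distributed compensation (PDC) \cite{PDC}, the filter matrices are blended with the current membership grades and are computed from linear matrix inequalities (LMIs).

Much work has gone into lowering the level $\gamma$ of such designs. The delay-dependent method of \cite{Lin} was improved in \cite{Zhang,Huang} by better Lyapunov--Krasovskii estimates. Ma \emph{et al.} \cite{Ma} combined a recent integral inequality with bounds on the products of the membership functions, following a line of research developed for fuzzy control \cite{Sala,Lam}. Recent synthesis methods for parameter-varying delay systems likewise start from prior bounds on the parameters and their rates \cite{Wu}. All these conditions are only sufficient. They leave open the question behind \cite{Ma}: how low can $\gamma$ be made with complete information on the membership functions, and how much of that information is needed?

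For a linear time-varying plant and a \emph{given} feasible level, a forward Riccati equation yields a filter \cite{NK,BB}. Prior information is then needed to choose the level. If it is too low, the Riccati solution escapes in finite time, and if it is too high, only that high level is guaranteed. Changing the level during operation so as to remain feasible was proposed in \cite{BCD,VT}. We know of no result showing that such a scheme reaches the level that is optimal in hindsight for every parameter trajectory. The filter banks of \cite{KR} are indexed by candidate models and use one fixed level.

This paper proves the following results.
\begin{enumerate}
\item With measured grades and delay, a single filter is exactly optimal for all membership trajectories, delays and horizons at once (Theorem 1). It also solves the nonlinear problem exactly when the premise variables are measured outputs (Corollary 1).
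\item For delay-free plants with nonsingular measurement noise and uncertain initial state, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ Riccati filters come within a factor $1+\varepsilon$ of the optimum, down to a prescribed floor. Their number does not depend on the plant, the horizon or the floor (Theorem 2).
\item For the same plants, the Kalman--Bucy filter is within the sharp factor $2n$ (Theorem 3).
\item For an unmeasured delay, a guarantee relative to a Krasovskii functional of the plant survives under additional assumptions (Corollary 2), but Theorem 1 fails by an unbounded factor (Theorem 4).
\end{enumerate}
These filters remember past membership grades. Example 2 shows that PDC filters of arbitrary order cannot replace them.

Several ingredients are classical. The optimal level for one known trajectory is a form of Arveson's distance formula \cite{Arveson}. The induction in Theorem 1 is a causal, continuous-time version of completing a matrix row by row with Parrott's lemma \cite{Parrott,Power}. Theorem 2 uses cost-to-come functions \cite{BB} and the doubling idea of online algorithms \cite{CK}; its new element is the rule that creates a filter of higher level without revisiting past data. The closest result to Theorem 3 that we know is \cite{HK}, which bounds the $H_\infty$ norm of least-squares estimates of the noise-free \emph{measurement}. Theorem 3 allows any linear function of the state.

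\section{Preliminaries}
Consider the T-S model of \cite{Ma}, with state $x(t)\in\R^n$, $p$ rules and premise vector $\psi(t)$. After blending, it reads
\begin{equation}\label{plant}
\begin{aligned}
\dot x(t)&=Ax(t)+A_\tau x(t-\tau(t))+Bw(t),\\
y(t)&=Cx(t)+C_\tau x(t-\tau(t))+Dw(t),\\
z(t)&=Ex(t)+E_\tau x(t-\tau(t)),\\
x(t)&=B_0w_0,\qquad t\in[-h,0].
\end{aligned}
\end{equation}
Here $A=A(t)=\sum_{i=1}^p\upsilon_i(t)A_i$, and likewise for the other system matrices. The grades $\upsilon_i(t)=\upsilon_i(\psi(t))$ are nonnegative and sum to one. A \emph{schedule} is a pair $\sigma=(\upsilon,\tau)$ of measurable functions with $0\le\tau\le h$. No rate bound and no stability is assumed.

The disturbance is $d=(w_0,w)\in\cH=\R^n\oplus L_2[0,\infty)$. The constant matrix $B_0$ weights the initial uncertainty, and $B_0=0$ is the zero initial condition of \cite{Ma}. We write $\|\cdot\|_t$ for the norm of $L_2[0,t]$ and put $\|d\|_t^2=|w_0|^2+\|w\|_t^2$.

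A \emph{filter} $F$ assigns an estimate $\hat z\in L_{2,\rm loc}$ to each schedule $\sigma$ and each output $y$ that can occur under it. It must be causal: $\hat z$ on $[0,t]$ depends only on $(\sigma,y)$ on $[0,t]$. With $e=z-\hat z$, its \emph{level} $\gamma_F(\sigma,T)$ is the least $\gamma\in[0,\infty]$ such that
\begin{equation}\label{hinf}
\|e\|_T\le\gamma\|d\|_T\quad\text{for all }d\in\cH.
\end{equation}
Setting $w=0$ after an earlier time shows that the level is nondecreasing in $T$. A filter may be nonlinear, and it may be tailored to one particular schedule. Thus $\inf_F\gamma_F(\sigma,T)$ is the best level under complete prior information.

\subsubsection*{Filtering problem}
Find one filter that attains this infimum for all $\sigma$ and $T$.

Fix $\sigma$. Let $\cN_t$ be the closed subspace of disturbances for which $y=0$ on $[0,t]$; we call them \emph{silent}. By Gronwall's inequality, $z(t)=\cZ(t)d$ with an operator $\cZ(t)$ whose norm is locally bounded in $t$. Define
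\begin{equation}\label{gstar}
\gamma_*(\sigma,T)=\sup_{t\le T}\ \sup_{0\ne u\in\cN_t}\frac{\|\cZ u\|_t}{\|u\|}.
\end{equation}
This number is finite, is nondecreasing in $T$, and depends only on $\sigma$ on $[0,T]$.

\subsubsection*{Lemma 1}
Every filter satisfies $\gamma_F(\sigma,T)\ge\gamma_*(\sigma,T)$.

\subsubsection*{Proof}
Let $t\le T$, $u\in\cN_t$ and $d\in\cH$. All the disturbances $d+\alpha u$ give the same $\hat z$ on $[0,t]$. Apply (\ref{hinf}) to them on $[0,t]$, divide by $\alpha$ and let $\alpha\to\infty$. \eop

The next lemma is needed only for Theorem 3. It is a matrix analogue of the bound on the $H_\infty$ norm by twice the sum of the Hankel singular values \cite{Glover}. The sum of the singular values of a matrix is denoted by $\|\cdot\|_{\rm tr}$.

\subsubsection*{Lemma 2}
Let $M$ be a real upper triangular matrix, and let $H_k$ be its submatrix with rows $i\le k$ and columns $j\ge k$. Then $\|M\|\le2\max_k\|H_k\|_{\rm tr}$.

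\subsubsection*{Proof}
We bound $f^TMg$ for unit vectors $f,g$. By changing signs of rows and columns, and by continuity, we may take all their entries positive. Divide $(0,1)$ into consecutive intervals $I_i$ of lengths $f_i^2$, and also into consecutive intervals $I'_j$ of lengths $g_j^2$. For $0<\phi<2$ put
\[
W_{ij}(\phi)=\frac{|\{\alpha\in I_i:\ \phi-\alpha\in I'_j\}|}{f_ig_j}.
\]
This is the matrix of a reflection of $L_2(\R)$ between two orthonormal systems, so $\|W(\phi)\|\le1$. Moreover $\int_0^2W_{ij}\,d\phi=f_ig_j$.

Fix $\phi$ and consider the pairs $i\le j$ with $W_{ij}\ne0$. Two such pairs $(i,j)$, $(i',j')$ cannot have both $i<i'$ and $j<j'$. Hence $i'\le j$, since otherwise $i\le j<i'\le j'$. If $k$ is the largest row index that occurs, all the pairs therefore satisfy $i\le k\le j$. It follows that $\sum_{i,j}M_{ij}W_{ij}(\phi)\le\|H_k\|_{\rm tr}$. If there is no such pair, the sum is zero. Integration over $\phi$ gives the claim. \eop

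\section{Main Results}
We first show that the lower bound of Lemma 1 can be met for all schedules at once.

\subsubsection*{Theorem 1}
For every plant (\ref{plant}) with $\upsilon$ and $\tau$ measured on line, there is a filter $F_*$, linear in $y$, such that
\[
\gamma_{F_*}(\sigma,T)=\gamma_*(\sigma,T)=\inf_F\gamma_F(\sigma,T)
\]
for all $\sigma$ and $T$. For each $\varepsilon>0$, the explicit filter $F_\varepsilon$ in (\ref{times})--(\ref{est}) satisfies $\gamma_{F_\varepsilon}^2\le\gamma_*^2+\varepsilon$ for all $\sigma$ and $T$.

\subsubsection*{Proof}
Define times $0=t_0<t_1<\cdots\to\infty$ and nondecreasing numbers $\lambda_k$ by
\begin{equation}\label{times}
\int_0^{t_k}\!\big(1+\|\cZ(s)\|^2\big)ds=k\varepsilon,\quad
\lambda_k=\gamma_*(\sigma,t_k)^2+\varepsilon .
\end{equation}
Suppose that $\hat z$ has been produced on $[0,t_k]$. Let $\cA_k$ be the set of disturbances that generate the observed $y$ on $[0,t_k]$. It is a translate of $\cN_{t_k}$. On it consider
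\begin{equation}\label{J}
J_k(d)=\lambda_k\|d\|^2-\|\cZ d-\hat z\|_{t_k}^2 .
\end{equation}
By (\ref{gstar}), the quadratic part of $J_k$ is at least $\varepsilon\|u\|^2$ for $u\in\cN_{t_k}$. So $J_k$ has a unique minimizer $d_k\in\cA_k$. Set
\begin{equation}\label{est}
\hat z(t)=\cZ(t)d_k,\qquad t_k<t\le t_{k+1}.
\end{equation}
This rule is causal, because $\cZ(t)$ depends only on $\sigma$ on $[0,t]$. It is linear in $y$, because $d_k$ depends linearly on $y$ and the past of $\hat z$.

We show by induction that $J_k\ge0$ on $\cA_k$. This is clear for $k=0$. Assume it for $k$, and write $d\in\cA_k$ as $d_k+u$ with $u\in\cN_{t_k}$. Since $d_k$ is the minimizer,
\[
J_k(d)\ge J_k(d_k)+\varepsilon\|u\|^2\ge\int_{t_k}^{t_{k+1}}|\cZ(t)u|^2dt,
\]
where the last step uses (\ref{times}). On this interval $\cZ(t)u=\cZ(t)d-\hat z(t)$. Therefore
\begin{equation}\label{step}
\|\cZ d-\hat z\|_{t_{k+1}}^2\le\lambda_k\|d\|^2\quad\text{for all }d\in\cA_k .
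\end{equation}
As $\cA_{k+1}\subset\cA_k$ and $\lambda_{k+1}\ge\lambda_k$, the induction is complete.

Let $t_k<T\le t_{k+1}$. Apply (\ref{step}) to the true disturbance with $w$ set to zero after $T$. This gives $\|e\|_T^2\le(\gamma_*(\sigma,T)^2+\varepsilon)\|d\|_T^2$.

To remove $\varepsilon$, fix a free ultrafilter on the positive integers. For each $(\sigma,y)$, the outputs of $F_{1/m}$, $m=1,2,\ldots$, are bounded in every $L_2[0,T]$. Let the output of $F_*$ be their weak limit along this ultrafilter. The limit commutes with linear combinations and with restriction to $[0,t]$, so $F_*$ is linear and causal. Weak lower semicontinuity of the norm gives $\gamma_{F_*}\le\gamma_*$, and Lemma 1 gives equality. \eop

Treating the grades as an external signal can be conservative for a nonlinear plant. It loses nothing when the premise variables are part of the measurement. A PDC filter needs them to be measured, and a measured premise variable that is linear in the state can be appended to $y$.

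\subsubsection*{Corollary 1}
Let $\tau$ be measured, and let each premise variable be a component of $y$ or a measured external signal. Let the delays and external signals range over any given class. Then the least $\gamma$ for which some filter achieves $\|e\|_T\le\gamma\|d\|_T$, for every $T$ and every solution of the nonlinear plant on $[0,T]$, equals $\sup\gamma_*(\sigma,T)$. The supremum is over the schedules that these solutions generate, and $F_*$ attains this level.

\subsubsection*{Proof}
Each solution satisfies (\ref{plant}) with its own schedule, so Theorem 1 gives the upper bound. Conversely, let $d$ generate $\sigma$, and let $u\in\cN_t$ with $t\le T$. Under $\sigma$, the response to $d+\alpha u$ has the same $y$ on $[0,t]$, and hence the same $\psi$. It therefore solves the nonlinear equations on $[0,t]$, and the proof of Lemma 1 applies. \eop

\subsubsection*{Remark 1}
Suppose that some design guarantees the level $\gamma$ on a class of schedules, described by any bounds on the membership functions and the delay. Then $F_*$ has level at most $\gamma$ on that class, without being told the class. However, $F_*$ is obtained by a nonconstructive limit, and $F_\varepsilon$ stores its whole past. If $DD^T$ is singular, they need not be continuous in $y$. The next result removes these drawbacks under the following assumption.

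\subsubsection*{Assumption 1}
$A_\tau$, $C_\tau$ and $E_\tau$ vanish, $B_0$ is invertible, and $R=DD^T$ is uniformly positive definite. The coefficients may be any bounded measurable functions of time that are available on line.

Put $\bar A=A-BD^TR^{-1}C$, and let $\Pi=I-D^TR^{-1}D$ be the projection onto $\ker D$. For $\lambda>0$ and $\kappa\in\{0,1\}$, a \emph{block of type} $(\lambda,\kappa)$ is a function
\[
V(t,x)=(x-\xi)^TS(x-\xi)+r,\qquad S>0,
\]
whose coefficients are driven by $y$ and $\hat z$ through
\begin{equation}\label{block}
\begin{aligned}
\dot S&=-S\bar A-\bar A^TS-\lambda^{-1}SB\Pi B^TS\\
&\quad+\lambda C^TR^{-1}C-\kappa E^TE,\\
\dot\xi&=A\xi+(BD^T+\lambda S^{-1}C^T)R^{-1}(y-C\xi)\\
&\quad+\kappa S^{-1}E^T(E\xi-\hat z),\\
\dot r&=\lambda|R^{-1/2}(y-C\xi)|^2-\kappa|E\xi-\hat z|^2 .
\end{aligned}
\end{equation}
The scalar $r$ is used only in the analysis. The block $V_K$ of type $(1,0)$ with $V_K(0,x)=|B_0^{-1}x|^2$ is the Kalman--Bucy filter. It exists for all $t$, its error covariance is $S_K^{-1}$, and $V_K\ge0$.

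\subsubsection*{Lemma 3}
Along every trajectory that generates the given $y$,
\begin{equation}\label{diss}
\tfrac{d}{dt}V(t,x(t))\le\lambda|w|^2-\kappa|z-\hat z|^2 .
\end{equation}
Every terminal state is reached by such a trajectory along which equality holds. We call that trajectory \emph{tight}.

\subsubsection*{Proof}
Since $Dw=y-Cx$, we have
\begin{align*}
\dot x&=\bar Ax+BD^TR^{-1}y+B\Pi w,\\
|w|^2&=|R^{-1/2}(y-Cx)|^2+|\Pi w|^2 .
\end{align*}
Substituting these and (\ref{block}) shows that the right side of (\ref{diss}) exceeds the left side by $\lambda|\Pi(w-\lambda^{-1}B^TS(x-\xi))|^2$. For equality, take
\[
w=D^TR^{-1}(y-Cx)+\lambda^{-1}\Pi B^TS(x-\xi)
\]
and solve the resulting linear equation for $x$ backwards. \eop

\subsubsection*{Filter bank}
Choose an integer $N\ge1$, a margin $\delta\in(0,1)$ and a floor $\gamma_0>0$. Let $a=(N+1)^{1/N}$ and $\lambda_j=\gamma_0^2a^j$ for integer $j$. The bank runs $V_K$ and $N$ blocks $V_k,\ldots,V_{k+N-1}$, where $V_j$ has type $(\lambda_j,1)$.
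\begin{itemize}
\item At $t=0$, set $k=0$ and $V_j=\lambda_jV_K$ for $0\le j<N$.
\item The output is $\hat z=E\xi_k$, and it is fed to every block.
\item When $S_k-\delta\lambda_kS_K$ ceases to be positive definite, create the block $j=k+N$ by
\begin{equation}\label{birth}
V_j=V_{j-1}+(\lambda_j-\lambda_{j-1})V_K .
\end{equation}
Then retire block $k$ and increase $k$ by one.
\end{itemize}
In (\ref{birth}), the matrices $S$ and the vectors $S\xi$ are added with the indicated weights. The matrices $S_j$ and the switching times do not depend on $y$, so the bank is linear in $y$.

\subsubsection*{Theorem 2}
Under Assumption 1, the bank switches finitely often on bounded intervals. For all $\sigma$ and $T$ its level is at most
\begin{equation}\label{cN}
\max\{\gamma_0,\ c_N\gamma_*(\sigma,T)\},\qquad
c_N^2=\frac{(N+1)^{1+1/N}}{(1-\delta)N}.
\end{equation}
If the plant is uniformly exponentially stable under $\sigma$, then the switching stops, and $e(t)\to0$ for every $d\in\cH$.

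\subsubsection*{Proof}
\emph{Step 1: the blocks stay ordered.} We claim that consecutive blocks satisfy
\begin{equation}\label{order}
V_j(t,\cdot)\ge V_{j-1}(t,\cdot)+(\lambda_j-\lambda_{j-1})V_K(t,\cdot).
\end{equation}
Equality holds when block $j$ is created. Given a later time $t$ and a state $x$, take the trajectory ending at $x$ that is tight for block $j$. Along it the left side of (\ref{order}) has derivative $\lambda_j|w|^2-|e|^2$. By (\ref{diss}), the derivative of the right side is no larger. This proves (\ref{order}). Comparing quadratic parts gives
\begin{equation}\label{Sorder}
S_j\ge S_k+(\lambda_j-\lambda_k)S_K,\qquad j\ge k .
\end{equation}
Up to and including the next switch, $S_k\ge\delta\lambda_kS_K$. So (\ref{Sorder}) gives $S_j>\delta\lambda_jS_K$ for $j>k$. Each $S_j$ is also bounded above by the solution of the linear equation obtained by dropping the quadratic term in (\ref{block}). Hence all blocks exist up to the next switch, and consecutive switching times are distinct.

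\emph{Step 2: the current level is guaranteed.} Along the true trajectory,
\begin{equation}\label{store}
\begin{aligned}
V_K(t,x(t))&\le\|d\|_t^2,\\
V_j(t,x(t))&\le\lambda_j\|d\|_t^2-\|e\|_t^2 .
\end{aligned}
\end{equation}
Indeed, these inequalities hold at $t=0$ and are preserved by (\ref{diss}) and (\ref{birth}). Moreover, the block that supplies the output is nonnegative. Between switches $\dot r_k\ge0$, because $\hat z=E\xi_k$, and at a switch $V_{k+1}\ge V_k$ by (\ref{order}). Consequently $\|e\|_T^2\le\lambda_k\|d\|_T^2$, where $k$ is the index at time $T$.

\emph{Step 3: each switch gives a lower bound on $\gamma_*$.} Let block $j$ be created at time $s$ and retired at time $t$. Put
\[
\mu=(1-\delta)(\lambda_j-\lambda_{j-N})=\frac{(1-\delta)N}{N+1}\lambda_j ,
\]
and note that $\mu+\delta\lambda_j\le\lambda_j$. We have
\begin{equation}\label{init}
S_j(s)\ge(\mu+\delta\lambda_j)S_K(s).
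\end{equation}
For $j<N$ this follows from $S_j(0)=\lambda_jS_K(0)$. For $j\ge N$ it follows from (\ref{Sorder}) with $k=j-N$.

Now run the bank on $y=0$. The matrices are unchanged, and all $\xi$, $r$ and $\hat z$ vanish. Choose $x\ne0$ with $x^TS_j(t)x=\delta\lambda_jx^TS_K(t)x$. From $x$, go backwards to time $s$ along the tight trajectory of block $j$, and then to time $0$ along the tight trajectory of $V_K$. With $w=0$ after $t$, this defines a nonzero $u\in\cN_t$. By tightness and (\ref{init}),
\begin{align*}
x^TS_j(t)x&\ge(\mu+\delta\lambda_j)\|u\|_s^2+\int_s^t\big(\lambda_j|w|^2-|z|^2\big)\\
&\ge(\mu+\delta\lambda_j)\|u\|^2-\|\cZ u\|_t^2 .
\end{align*}
By (\ref{store}) and the choice of $x$, the left side is at most $\delta\lambda_j\|u\|^2$. Hence $\gamma_*(\sigma,t)^2\ge\mu$.

Since $\gamma_*(\sigma,T)$ is finite, only finitely many blocks are retired by time $T$. If the index at time $T$ is $k\ge1$, the choice $j=k-1$ gives $\lambda_k=a\lambda_{k-1}\le c_N^2\gamma_*(\sigma,T)^2$. Together with Step 2 this proves (\ref{cN}).

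\emph{Step 4: convergence.} For a uniformly exponentially stable plant, the filter $\hat z=0$ has bounded level. So $\gamma_*$ is bounded, and $k$ has a final value. The covariance $S_K^{-1}$ is bounded by the open-loop state covariance, so $\lambda_kS_k^{-1}\le\delta^{-1}S_K^{-1}$ is bounded. By (\ref{store}), $r_k\le\lambda_k\|d\|^2$, and thus $y-C\xi_k\in L_2$ after the last switch. Both $x$ and $\xi_k$ then solve the stable plant equation with an $L_2$ input, and both tend to zero. \eop

\subsubsection*{Remark 2}
As $\delta\to0$, the factor $c_N$ tends to $2$ for $N=1$, to about $1.61$ for $N=2$, and to about $1.18$ for $N=10$. With $\delta=1/(N+1)$ it is $1+O(\log N/N)$. To compare with a design for zero initial state, suppose that a quadratic Lyapunov function with plant block $P_{11}$ certifies the level $\gamma$ for a PDC filter. Then $\gamma_*\le\gamma$ whenever $B_0^TP_{11}B_0\le\gamma^2I$.

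The blocks with $\kappa=1$ are what makes the factor independent of $n$. The next theorem determines the loss without them.

\subsubsection*{Theorem 3}
Under Assumption 1, the Kalman--Bucy filter $\hat z=E\xi_K$ has level at most $2n\,\gamma_*(\sigma,T)$ for all $\sigma$ and $T$. For no $n$ can the constant $2n$ be lowered, even for stable time-invariant plants with scalar $w$, $y$ and $z$.

\subsubsection*{Proof}
Write $x(t)-\xi_K(t)=X(t)d$. This error solves a linear differential equation driven by $w$. Let
\[
\cG_t=\{d:\ X(t)d=0,\ w=0\text{ after }t\}.
\]
For $d\in\cG_t$ the error vanishes after $t$. So the spaces $\cG_t$ increase from $\cG_0=\{0\}$, and their orthogonal complements
\[
\cF_t=\operatorname{range}X(t)^*\oplus L_2[t,\infty)
\]
decrease from $\cF_0=\cH$.

By Lemma 3, $V_K(t,x)$ is the least value of $\|d\|^2$ among the disturbances that generate $y$ on $[0,t]$ and reach $x$. So the least-norm disturbance generating $y$ reaches $\xi_K(t)$. In other words, $X(t)$ vanishes on $\cN_t^\perp$, and hence $\cF_t\subset\cN_t$. For $d\in\cN_t$ we have $e=z$ on $[0,t]$. Thus, for $t\le T$, the map
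\begin{equation}\label{hankel}
\cF_t\to L_2[0,t],\qquad d\mapsto e,
\end{equation}
has norm at most $\gamma_*(\sigma,T)$. It vanishes on $L_2[t,\infty)$, so its rank is at most $n$.

Let $t_i=iT/m$. Decompose $\cH$ into the spaces $\cF_{t_{j-1}}\ominus\cF_{t_j}$ for $1\le j<m$, and $\cF_{t_{m-1}}$ for $j=m$. Decompose $L_2[0,T]$ into the spaces $L_2[t_{i-1},t_i]$. Given unit vectors $d\in\cH$ and $f\in L_2[0,T]$, normalize their nonzero components to $d_j$ and $f_i$, leaving zero components as they are. Put $M_{ij}=\langle f_i,EXd_j\rangle$. Then $\langle f,EXd\rangle\le\|M\|$.

For $j<i$ we have $d_j\in\cG_{t_{i-1}}$, so $M$ is upper triangular. The first $k-1$ rows of $H_k$ are a compression of (\ref{hankel}) at $t=t_{k-1}$, so their trace norm is at most $n\gamma_*$. The last row has norm at most $(T/m)^{1/2}\sup_{t\le T}\|E(t)X(t)\|$. Lemma 2 and $m\to\infty$ give the bound $2n\gamma_*$.

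For sharpness, let $q>1$, $\alpha_i=q^i$, $\Lambda=\operatorname{diag}(\alpha_i)$, $b_i=\sqrt{2\alpha_i}$ and $\Sigma=\operatorname{diag}((-1)^{i-1})$. The matrix $G$ with entries $b_ib_j/(\alpha_i+\alpha_j)$ is positive definite, solves $\Lambda G+G\Lambda=bb^T$, and tends to $I$ as $q\to\infty$. Take
\begin{gather*}
A=-G^{-1}\Lambda G,\quad B=-G^{-1}b,\quad B_0=G^{-1/2},\\
C=b^T,\quad D=1,\quad E=b^T\Sigma .
\end{gather*}
Then $A$ is Hurwitz, $\bar A=\Lambda$ and $\Pi=0$. Silent trajectories satisfy $\dot x=\Lambda x$ and $w=-b^Tx$, so
\[
\|d\|_t^2=x(t)^TGx(t),\qquad \|z\|_t^2\le x(t)^T\Sigma G\Sigma x(t).
\]
Hence $\sup_T\gamma_*\le1+o(1)$ as $q\to\infty$.

On the other hand $S_K\equiv G$, the Kalman gain $B+G^{-1}b$ is zero, and $\hat z=0$. The level of this filter on long horizons is at least the static gain $|EG^{-1}\Lambda^{-1}b|$, up to an error that vanishes as $T\to\infty$. Write the entries of $G^{-1}\Lambda^{-1}b$ as $s_j\sqrt{2/\alpha_j}$. Then
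\[
\sum_{j=1}^n\frac{2\alpha_i}{\alpha_i+\alpha_j}s_j=1,\qquad i=1,\ldots,n .
\]
As $q\to\infty$ this tends to the nonsingular system $s_i+2\sum_{j<i}s_j=1$, whose solution is $s_j=(-1)^{j-1}$. So the static gain $2|\sum_j(-1)^{j-1}s_j|$ tends to $2n$. \eop

We turn to the case of \cite{Ma}, in which the filter does not read $\tau$. Let $\tau$ be continuously differentiable with $\dot\tau\le\rho$. Put $x_\tau=x(t-\tau)$ and $\chi=(x,x_\tau,w)$. For constant matrices $P,Y,Z\ge0$, define the symmetric matrix $Q(t)$ by
\begin{equation}\label{Q}
\begin{aligned}
\chi^TQ\chi={}&|w|^2-2x^TP\dot x-x^TYx+(1-\rho)x_\tau^TYx_\tau\\
&-h\dot x^TZ\dot x+h^{-1}(x-x_\tau)^TZ(x-x_\tau),
\end{aligned}
\end{equation}
with $\dot x$ taken from (\ref{plant}). Suppose that $Q$ is uniformly positive definite. Since $Q$ is concave in $\upsilon$, one LMI per rule suffices for this, and these LMIs involve only the plant.

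Completing the square in $(x_\tau,w)$ gives $\chi^TQ\chi=|w'|^2+|Lx|^2$, where $(x_\tau,w)$ is a linear function of $(x,w')$ that is invertible in $w'$. Substituting it into (\ref{plant}) gives a delay-free plant driven by $w'$. Add the output $y'=Lx+w''$, and choose any invertible initial weight. Let $\gamma_Q(\upsilon,T)$ be the optimal level (\ref{gstar}) of this auxiliary plant.

\subsubsection*{Corollary 2}
Assume the above, that $E_\tau=0$, and that $C_\tau C_\tau^T+DD^T$ is uniformly positive definite. Feed $(y,0)$ to the bank of the auxiliary plant. Then, for zero initial state and every such delay,
\[
\|e\|_T\le\max\{\gamma_0,\ c_N\gamma_Q(\upsilon,T)\}\,\|w\|_T .
\]

\subsubsection*{Proof}
By Jensen's inequality, the functional
\[
x^TPx+\int_{t-\tau}^tx^TYx\,ds+\int_{-h}^0\int_{t+\theta}^t\dot x^TZ\dot x\,ds\,d\theta
\]
has derivative at most $|w|^2-\chi^TQ\chi$. So $\int_0^T\chi^TQ\chi\,dt\le\|w\|_T^2$. The true trajectory is a trajectory of the auxiliary plant with $w''=-Lx$. It has $y'=0$ and disturbance energy $\int_0^T\chi^TQ\chi\,dt$. The auxiliary plant satisfies Assumption 1, so Theorem 2 applies. \eop

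Corollary 2 is relative to the chosen functional. No such statement holds in general relative to the true optimum. Call a filter \emph{blind} if it does not depend on $\tau$. Let $\Gamma_F(\upsilon,T)$ be its worst level over all continuously differentiable delays with $0\le\tau\le h$ and $|\dot\tau|\le\rho$.

\subsubsection*{Theorem 4}
Let $h,\rho>0$. There is a plant (\ref{plant}) with $n=2$ and $B_0=0$, exponentially stable under every schedule, with the following property. For every blind filter $F$ and every integer $m\ge1$, there are an external, piecewise smooth trajectory $\upsilon$, a horizon $T$, a number $\eta>0$ and a linear blind filter $F'$ such that
\[
\Gamma_{F'}(\upsilon,T)\le\eta,\qquad \Gamma_F(\upsilon,T)\ge\eta\sqrt m/4 .
\]

\subsubsection*{Proof}
Consider
\[
\dot x=-x+Ux+\begin{bmatrix}\beta_1w\\ \beta_2x_1(t-\tau)\end{bmatrix},\quad
y=\beta_3x,\quad z=\beta_4x_2 .
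\]
The entries of $U$ and the $\beta_i$ range over $[-\frac14,\frac14]$. The rules are the vertices of this box, and the grades are the multilinear interpolation weights. For $w=0$ we have $\frac{d}{dt}|x|\le-\frac12|x|+\frac14|x(t-\tau)|$, so Halanay's inequality gives exponential stability.

Put $\tilde x=e^tx$ and $\eta=e^{-T}/4$, where $T$ is the total length of the phases below. Coefficients that are not mentioned are zero. On $[0,1]$ take $\beta_1=e^{-t}/4$. Then $\tilde x(1)=(a_0,0)$ with $a_0=\frac14\int_0^1w\,dt$. There follow $m$ rounds, each labelled by a sign $v$. A round that starts from $\tilde x=(a,c)$ has four phases.

(i) For a time $h+2h/\rho$, take $\beta_3=\frac14$. The vector $\tilde x$ is constant, and $y$ reveals it. This time is long enough for $\tau$ to move between $0$ and $h$.

(ii) For a time $1/\theta$, with a fixed and sufficiently small $\theta>0$, take $\beta_2=2\theta/(e^h-1)$ and $U_{21}=-\theta(e^h+1)/(e^h-1)$. Then $\tilde x$ becomes $(a,c+sa)$, where $s\in[-1,1]$ is the average of $(2e^{\tau}-e^h-1)/(e^h-1)$ over the phase. The delays $\tau\equiv0$ and $\tau\equiv h$ give $s=-1$ and $s=1$.

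(iii) For one time unit, take $\beta_4=e^{t-T}/4$. Then $z=\eta(c+sa)$.

(iv) Rotate $\tilde x$ through $\pm\pi/4$ with a skew $U$, and then contract it with a diagonal $U$, so that it is multiplied by
\[
\begin{bmatrix}1/\sqrt2&0\\0&1/\sqrt8\end{bmatrix}
\frac1{\sqrt2}\begin{bmatrix}1&v\\-v&1\end{bmatrix}.
\]
The duration does not depend on $v$. The round ends at
\begin{equation}\label{round}
a^+=\tfrac12\big((1+sv)a+vc\big),\quad c^+=\tfrac14\big(c+(s-v)a\big).
\end{equation}

Let $F'$ be tailored to the sequence of labels. It outputs $\eta(c+va)$ in phase (iii), and zero otherwise. Its error in that phase has modulus $\eta(1-sv)|a|$. By (\ref{round}),
\[
|a^+|+|c^+|\le|a|+|c|-\tfrac14(1-sv)|a| .
\]
So the numbers $(1-sv)|a|$ sum over all rounds to at most $4|a_0|\le\|w\|_T$, for every delay. Hence $\Gamma_{F'}\le\eta$.

Against $F$, take $w=1$ on $[0,1]$ and $w=0$ afterwards. In each round choose the delay and the label so that $s=v\in\{-1,1\}$. By (\ref{round}), every round starts from $(\frac14,0)$. Up to the end of phase (iii), the data $(\upsilon,y)$ are the same for both signs, while $z=\pm\eta/4$ in that phase. One of the signs therefore causes an error energy of at least $\eta^2/16$. Choosing it in each round gives $\|e\|_T\ge\eta\sqrt m/4$ with $\|w\|_T=1$. \eop

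\section{Numerical Examples}
Both examples have $B_0=0$ and are evaluated analytically.

\subsection{Example 1}
Consider the two-rule benchmark of \cite{Ma}, for which levels between $0.17$ and $0.25$ are reported there. Its premise variable is $x_1$, and its membership functions are strictly monotone, so the grades determine $x_1$. Append $x_1$ to $y$.

The coefficient of $w$ in $\dot x_1$ is $\upsilon_1+0.3\upsilon_2\ge0.3$. If $x_1=0$ on $[0,t]$, then $w$ is a linear function of $x_2$ and its delayed value, with bounded coefficients. So $x_2$ solves a homogeneous delay equation with zero initial data, and $z=0$ on $[0,t]$. Hence $\gamma_*=0$, and by Corollary 1 the optimal level with measured delay is zero. The reported figures concern PDC filters that do not read $\tau$, which is a more restricted problem.

\subsection{Example 2}
This example shows that a PDC filter can be far from optimal even when the delay is known. Let $\tau\equiv h$, $0<\beta<1$, and
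\begin{gather*}
\dot x_1=-x_1+w,\qquad \dot x_2=-x_2+(\upsilon_1+\beta\upsilon_2)x_1,\\
y(t)=x_2(t-h),\qquad z(t)=x_1(t-h).
\end{gather*}
If $y=0$ on $[0,t]$, then $z=0$ there. So $F_*$ has level zero for every $\upsilon$.

Now take any filter $\dot{\hat x}=\hat A(\upsilon)\hat x+\hat B(\upsilon)y$, $\hat z=\hat C(\upsilon)\hat x$, with $\hat x(0)=0$. Its order and its dependence on the current grades are arbitrary. Let $f(t)=\sin(\pi t/h)$ on $[0,h]$ and $f=0$ afterwards. In one experiment, rule 1 is active on $[0,h]$ and $w=\beta(\dot f+f)$. In another, rule 2 is active there and $w=\dot f+f$. Rule 1 is active after $h$ in both.

The two experiments give the same $y$, which vanishes on $[0,h]$. So $\hat x(h)=0$ in both, and they give the same $\hat z$. Their signals $z$ are $\beta f(t-h)$ and $f(t-h)$. A level $\gamma$ valid in both experiments thus satisfies $(1-\beta)\|f\|\le\gamma(1+\beta)\|\dot f+f\|$, that is,
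\[
\gamma\ge\frac{1-\beta}{1+\beta}\Big(1+\frac{\pi^2}{h^2}\Big)^{-1/2}.
\]
For $\beta=0.01$ and $h=10$, every PDC filter has worst-case level above $0.93$. The trivial estimate $\hat z=0$ has level at most $1$, and $F_*$ has level $0$.

\section{Conclusions}
When the grades and the delay are measured, one causal filter attains the optimal $H_\infty$ level for all membership functions at once, so prior information on them cannot improve the achievable level. For delay-free plants with nonsingular measurement noise and uncertain initial state, a bank of Riccati filters of plant-independent size approaches this optimum down to any prescribed floor, and the Kalman--Bucy filter is within the sharp factor $2n$. When the delay is not measured, knowing the membership trajectory in advance can be worth an unbounded factor. We have not determined how much static bounds on the grades, as used in \cite{Ma}, are worth in that case, or the least bank size needed for a given accuracy.

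\end{document}
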